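# Factor analysis with finite data: how many factors can a tolerance remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust factor analysis looks for a model with few factors in a Kullback–Leibler ball around an $n\times n$ sample covariance matrix. We ask which tolerance guarantees at most $n-m$ factors for every matrix whose condition number is at most a fixed $\kappa>1$.

For the minimum trace method of Ciccone, Ferrante and Zorzi, this tolerance has order $m$ whenever $2\le m\le n$. We give a local search for which $O(m^{7/3}/n^{4/3})$ suffices. For $m\ge\sqrt{n\log n}$ we prove that no method can do better, up to a constant factor. We also show that the Ledermann bound, which is false for exact decompositions, holds throughout this class of matrices with tolerance $O(n^{-1/6})$. This last rate is optimal up to a factor $O((\log n)^{2/3})$.

## I. Introduction

A factor model writes an $n\times n$ covariance matrix as $R+D$, where $R\succeq0$ has low rank and $D\succeq0$ is diagonal. One of the oldest questions about these models is how far the rank of $R$ can be reduced. A count of parameters led Ledermann [3] to a bound of about $n-\sqrt{2n}$ factors, and Shapiro [4] proved that the matrices needing fewer form a null set. The count does not give a valid upper bound, since some matrices need $n-1$ factors [5], [6]. Later work has addressed the computation of approximate decompositions [7], [8], exact recovery by trace minimization [9], and computational complexity [10].

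Ciccone, Ferrante and Zorzi [1], [2] observed that an estimate $\hat\Sigma$ should not be decomposed exactly. They minimize $\operatorname{tr}R$ over all models within a Kullback–Leibler tolerance $\delta$ of $\hat\Sigma$, and they compute the tolerance $\delta_{max}$ at which no factor is left. It is natural to ask how many factors a smaller tolerance is guaranteed to remove, and whether another choice of model in the same ball would remove more.

We study both questions for matrices with condition number at most a fixed $\kappa>1$. For $2\le m\le n$, the worst-case tolerance needed to reach $n-m$ factors is as follows, with constants depending on $\kappa$.

| Method | Tolerance |
|---|---|
| Trace minimization (Theorem 3.1) | $\Theta(m)$ |
| Local search (Theorem 4.1) | $O(m^{7/3}/n^{4/3})$ |
| Any method, for $m\ge\sqrt{n\log n}$ (Theorem 5.1) | $\Omega(m^{7/3}/n^{4/3})$ |

For $m\ge\sqrt{n\log n}$, the worst-case tolerance of the method in [1] can therefore be reduced by a factor of order $(n/m)^{4/3}$, and by no more. The lower bound makes no computational assumption: the ball contains no better model.

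The closest earlier tool that we know for the upper bound is the theorem of Bourgain and Tzafriri [11], in the quantitative form of [12]. Given a symmetric matrix of bounded norm, it selects an $m\times m$ principal submatrix whose off-diagonal part has norm $O((m/n)^{1/2})$. In our problem this yields the tolerance $O(m^2/n)$, which does not tend to zero at the Ledermann bound. We cluster only the $m$ lowest eigenvalues of a possibly larger submatrix, with an adjusted diagonal, and this improves the exponent from $1/2$ to $2/3$. The use of resolvent potentials comes from Batson, Spielman and Srivastava [13]. Ravichandran [14] applied such potentials to the deletion of coordinates.

For the lower bound we count eigenvalues near the edge of a Gaussian matrix plus an arbitrary deterministic one. Overcrowding estimates for deformed random matrices appear in [15], [16]. In dimension $p$, the uniform estimate of [15] allows order $ps$ eigenvalues in an interval of length $s$. At the edge we need order $ps^{3/2}$, together with a Gaussian tail, and we prove such an estimate.

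Section II formulates the problem. Section III analyzes trace minimization through its dual variables. Section IV constructs models with fewer factors, and Section V proves the lower bound. Section VI concludes.

*Notation:* $\mathbf Q_n$ and $\mathbf D_n$ are the spaces of real symmetric and diagonal matrices of size $n$. The eigenvalues of $M\in\mathbf Q_n$ are $\lambda_1(M)\le\dots\le\lambda_n(M)$, its negative part is $M_-\succeq0$, and its principal submatrix on $S$ is $M_S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max\{u,0\}$. Monotonicity of eigenvalues gives
$$
M'\succeq T^\top MT\quad\Longrightarrow\quad \|M'_-\|_F\le\|T^\top M_-T\|_F\le\|T\|^2\|M_-\|_F. \tag{1}
$$

## II. Problem Formulation

Let $\hat\Sigma\succ0$ and $K:=\hat\Sigma^{-1}$. For $\Sigma\succ0$, let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $K^{1/2}\Sigma K^{1/2}$, and put
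$$
d(\Sigma):=2\mathcal D_{KL}(\Sigma\|\hat\Sigma)=\sum_{a=1}^n\varphi(\nu_a),\qquad \varphi(\nu):=\nu-1-\log\nu .
$$
For singular $\Sigma$ we set $d(\Sigma)=\infty$. The problem introduced in [1] is
$$
\begin{aligned}
\min_{R\in\mathbf Q_n,\ D\in\mathbf D_n}\quad&\operatorname{tr}R\\
\text{subject to}\quad&R,D\succeq0,\quad d(R+D)\le\delta .
\end{aligned}\tag{2}
$$
The least tolerance at which its feasible set contains a model with at most $r$ factors is
$$
\delta_r(\hat\Sigma):=\min\{d(R+D):\ R,D\succeq0,\ D\in\mathbf D_n,\ \operatorname{rank}R\le r\}.
$$
The minimum exists because $d$ has compact sublevel sets. Note that $\delta_0$ is the quantity $\delta_{max}$ of [1].

### A. Worst-case tolerances

Fix $\kappa>1$, and let $\mathcal C_n$ be the set of matrices $\hat\Sigma\succ0$ of size $n$ with condition number at most $\kappa$. For $2\le m\le n$ define
$$
\delta_{opt}(n,m):=\sup_{\hat\Sigma\in\mathcal C_n}\delta_{n-m}(\hat\Sigma).
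$$
Let $\delta_{tr}(n,m)$ be the supremum of those $\delta>0$ for which some $\hat\Sigma\in\mathcal C_n$ gives Problem (2) a solution with $\operatorname{rank}R>n-m$.

Multiplying $\hat\Sigma$ by a positive scalar only rescales the models. In upper bounds we may therefore assume $I\preceq K\preceq\kappa I$. In the examples we use the parameter
$$
\theta:=\min\{\kappa-1,1\}/7 .
$$

## III. Dual Analysis of Trace Minimization

Problem (2) is convex, and it is strictly feasible for $\delta>0$. Hence a feasible pair, with $\Sigma=R+D$, is optimal if and only if there is $\lambda\ge0$ such that $\lambda(d(\Sigma)-\delta)=0$ and
$$
\begin{gathered}
\Lambda:=I+\lambda(K-\Sigma^{-1})\succeq0,\qquad\Lambda R=0,\\
\Lambda_{ii}\ge1,\qquad(\Lambda_{ii}-1)D_{ii}=0\qquad(1\le i\le n).
\end{gathered}\tag{3}
$$
These are the optimality conditions derived in [1].

**Lemma 3.1.** *Let $I\preceq K\preceq\kappa I$ and $\delta>0$. If (2) has a solution with $R\ne0$ and $q:=n-\operatorname{rank}R$, then $\delta\le4\kappa q$.*

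*Proof.* Since $R\ne0$ is optimal, the ball contains no diagonal matrix. Thus $\delta<d(I)\le\kappa n$, which settles the case $q>n/2$.

Suppose $q\le n/2$. By (3), $\lambda>0$, so $d(\Sigma)=\delta$. Put $t=1/\lambda$ and $P=t\Lambda$. Then $0\preceq P\preceq(\kappa+t)I$, $\operatorname{rank}P\le q$ and $\operatorname{tr}P\ge tn$. It follows that
$$
\operatorname{tr}P\le q\kappa+qt\le q\kappa+\tfrac12\operatorname{tr}P,
$$
so $\operatorname{tr}P\le2\kappa q$.

If $D_{ii}>0$, then (3) gives $(\Sigma^{-1})_{ii}=K_{ii}\ge1$. On the other hand, $\Sigma\succeq D_{ii}e_ie_i^\top$ gives $D_{ii}(\Sigma^{-1})_{ii}\le1$. Therefore $D\preceq I$. Using $PR=0$ and $\hat\Sigma\preceq I$, we obtain
$$
\begin{aligned}
\delta&\le\sum_a\big(\varphi(\nu_a)+\varphi(1/\nu_a)\big)=\operatorname{tr}\big[(P-tI)(\Sigma-\hat\Sigma)\big]\\
&\le\operatorname{tr}(PD)+t\operatorname{tr}\hat\Sigma\le2\operatorname{tr}P\le4\kappa q.\qquad\blacksquare
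\end{aligned}
$$

A block-diagonal example shows that this estimate has the right order.

**Lemma 3.2.** *For each integer $1\le q\le n/2$ there are $\hat\Sigma\in\mathcal C_n$ and $\delta\ge q\,\varphi(1+\theta/3)$ for which (2) has a unique solution, and this solution has $\operatorname{rank}R=n-q$.*

*Proof.* Split the coordinates into $q$ blocks whose sizes $b_j\ge2$ differ by at most one. Let $\Lambda$ be block diagonal with all-ones blocks, and let $\Pi$ be the orthogonal projection onto $\ker\Lambda$. Put $t=\theta/\max_jb_j$ and
$$
R=\theta\Pi,\qquad D=I,\qquad\Sigma=R+D,\qquad K=\Sigma^{-1}+t(\Lambda-I).
$$
On the indicator of block $j$, the matrix $\Sigma$ has eigenvalue $1$ and $K$ has eigenvalue $1+t(b_j-1)\in[1+\theta/3,1+\theta]$. On $\ker\Lambda$, the eigenvalue of $K$ lies in $[1-2\theta,1]$. The condition number is therefore at most $(1+\theta)/(1-2\theta)\le1+7\theta\le\kappa$.

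Take $\delta=d(\Sigma)\ge q\,\varphi(1+\theta/3)$. Conditions (3) hold with $\lambda=1/t$, so $(R,D)$ is optimal.

With these multipliers, the Lagrangian at a pair with sum $\Sigma'$ equals $\lambda(d(\Sigma')-\delta)+\operatorname{tr}((I-\Lambda)\Sigma')$. This is strictly convex in $\Sigma'$, so all solutions have the same sum $\Sigma$. They also satisfy $\Lambda D=\Lambda\Sigma$, which determines $D$ because $\Lambda_{ii}=1$. $\blacksquare$

Choosing $q=\min\{m-1,\lfloor n/2\rfloor\}\ge m/3$ in Lemma 3.2 and combining the two lemmas gives our first result.

**Theorem 3.1.** *For $\kappa>1$ and $2\le m\le n$,*
$$
\tfrac13\varphi(1+\theta/3)\,m\le\delta_{tr}(n,m)\le4\kappa m .
$$

## IV. Existence of Models with Fewer Factors

We first show how to bring many eigenvalues of a matrix close to zero without losing positivity. We then convert these eigenvalues into a reduction of the number of factors.

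### A. Clustering the lowest eigenvalues

Let $A\in\mathbf Q_n$ satisfy $0\preceq A\preceq I$, and let $0<\ell\le1$. A *state* is a set $S\subseteq\{1,\dots,n\}$ together with a matrix $M\succ0$, indexed by $S$, that agrees with $A_S$ off the diagonal. To a state we associate
$$
X:=\ell M^{-1},\qquad J:=\operatorname{tr}f(X)-\frac\ell4|S|,\qquad f(x):=x+x^2-x^3 .
$$
We have $f(x)\ge x$ on $[0,1]$, and $f(x)\le\min\{1,5x/4\}$ on $[0,\infty)$.

For $i\in S$ put $y=Xe_i/\sqrt{X_{ii}}$. We allow two moves at $i$.

- Delete row and column $i$ of $M$. By block inversion, the new $X$ is $X-yy^\top$ with its zero $i$-th row and column removed.
- Subtract $\ell/(2X_{ii})$ from $M_{ii}$. By the Sherman–Morrison formula, the new $X$ is $X+yy^\top$.

Both moves produce states. Start from $S=\{1,\dots,n\}$ and $M=A+\ell I$. As long as some move increases $J$ by more than $\ell/16$, make such a move.

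Initially the eigenvalues of $X$ lie in $[\ell/2,1]$, so $J\ge n\ell/4$. Since $J\le n$ always, the search stops after at most $16n/\ell$ moves. The final state satisfies
$$
\operatorname{tr}X\ge\tfrac45J\ge n\ell/5. \tag{4}
$$

**Lemma 4.1.** *In the final state,*
$$
\operatorname{tr}X^2\le3\operatorname{tr}X^3,\qquad\operatorname{tr}X^4\le5\operatorname{tr}X^3,\qquad\operatorname{tr}X^3\ge n\ell^{3/2}/30 .
$$

*Proof.* Fix $i\in S$ and put $a_j=y^\top X^{j-1}y=(X^{j+1})_{ii}/X_{ii}$. Expanding the traces gives
$$
\begin{aligned}
\Delta(t)&:=\operatorname{tr}f(X-tyy^\top)-\operatorname{tr}f(X)\\
&=-t(a_1+2a_2-3a_3)-t^2a_1(3a_2-a_1)+t^3a_1^3 .
\end{aligned}
$$
Since the search has stopped, $\Delta(1)+\ell/4\le\ell/16$ and $\Delta(-1)\le\ell/16$. Adding these inequalities yields $a_1(3a_2-a_1)\ge\ell/16$. As $a_1>0$ and $a_1(3a_2-a_1)\le9a_2^2/4$, we get
$$
a_1\le3a_2,\qquad a_2\ge\sqrt\ell/6. \tag{5}
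$$

By the spectral theorem, the $a_j$ are the moments of a probability measure on $(0,\infty)$. Hence $a_2\le a_3^{2/3}$, and the inequality between arithmetic and geometric means gives $3a_1a_2\le a_1^3+2a_3$. Together with $\Delta(1)\le0$, this implies
$$
a_3\le3a_3-3a_1a_2+a_1^3\le a_1+2a_2\le5a_2. \tag{6}
$$
Multiply (5) and (6) by $X_{ii}$, sum over $i\in S$, and use (4). $\blacksquare$

The first two inequalities of the lemma prevent $\operatorname{tr}X^3$ from being carried only by very small or very large eigenvalues. This lets us count eigenvalues of order one.

**Proposition 4.1.** *Let $A\in\mathbf Q_n$ with $0\preceq A\preceq I$, and let $1\le m\le n$. There are a set $S$ with $|S|\ge m$ and a matrix $M\succeq0$, equal to $A_S$ off the diagonal, such that*
$$
\lambda_m(M)\le10^4(m/n)^{2/3}.
$$

*Proof.* Put $\ell=1600(m/n)^{2/3}$. If $\ell>1$, take $M=A$. Otherwise run the search, and consider
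$$
h(x)=x^2(x-\tfrac16)(12-x)=-x^4+\tfrac{73}6x^3-2x^2 .
$$
By Lemma 4.1,
$$
\operatorname{tr}h(X)\ge\tfrac76\operatorname{tr}X^3\ge\tfrac7{180}\,n\ell^{3/2}=\tfrac7{180}\cdot64000\,m>2187\,m .
$$
Now $h\le0$ on $[0,1/6]$, and $h\le\max_x x^3(12-x)=2187$ on $[0,\infty)$. So at least $m$ eigenvalues of $X$ exceed $1/6$. The corresponding eigenvalues of $M$ are smaller than $6\ell$. $\blacksquare$

### B. Recovering a factor model

**Theorem 4.1.** *Let $\hat\Sigma\succ0$ have condition number at most $\kappa$, where $\kappa>1$. For $1\le m\le n$ put $\eta=10^4(\kappa-1)(m/n)^{2/3}$. There are $R\succeq0$ of rank at most $n-m$ and a diagonal $D\succeq0$ such that*
$$
\frac{\hat\Sigma}{1+\eta}\preceq R+D\preceq\hat\Sigma,\qquad d(R+D)\le\frac{m\eta^2}2=\frac{10^8}2(\kappa-1)^2\frac{m^{7/3}}{n^{4/3}} .
$$

*Proof.* Normalize so that $I\preceq K\preceq\kappa I$, and apply Proposition 4.1 to $A=(\kappa I-K)/(\kappa-1)$. Then $(\kappa-1)M=E-K_S$ for a diagonal matrix $E\succeq K_S$. On a subspace of dimension $m$,
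$$
v^\top Ev\le v^\top K_Sv+\eta\|v\|^2\le(1+\eta)\,v^\top K_Sv .
$$

Let $D$ equal $E^{-1}$ on $S$ and zero elsewhere. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K^{1/2}DK^{1/2}$, with orthonormal eigenvectors $w_a$. The nonzero $\mu_a$ are the eigenvalues of $E^{-1/2}K_SE^{-1/2}$. Hence $\mu_1\le1$ and $\mu_m\ge1/(1+\eta)$. Define
$$
R=K^{-1/2}\Big(\sum_{a>m}(1-\mu_a)w_aw_a^\top\Big)K^{-1/2}\succeq0 .
$$
The eigenvalues of $K^{1/2}(R+D)K^{1/2}$ are $\mu_1,\dots,\mu_m,1,\dots,1$. This proves the matrix inequalities. It also gives
$$
d(R+D)\le m\,\varphi\Big(\frac1{1+\eta}\Big)=m\int_0^\eta\frac{z\,dz}{(1+z)^2}\le\frac{m\eta^2}2.\qquad\blacksquare
$$

The construction takes $O(n^{5/3})$ moves, each requiring $O(n^3)$ arithmetic operations, and a bounded number of spectral decompositions.

## V. A Lower Bound for Every Method

We now build a matrix for which no choice of diagonal clusters too many of the lowest eigenvalues. Since a Kullback–Leibler constraint permits a few outlying eigenvalues, the estimates must allow for a small negative part.

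### A. Eigenvalues near the edge

Let $W\in\mathbf Q_p$ have density proportional to $\exp(-p\operatorname{tr}W^2/4)$. We use two standard facts about this Gaussian orthogonal ensemble [17]. First, $\|W\|\to2$ in probability as $p\to\infty$. Second, Lebesgue measure on $\mathbf Q_p$, written in terms of eigenvalues and eigenvectors, is proportional to the absolute Vandermonde determinant times the product of Lebesgue and Haar measures.

Fix $B\in\mathbf Q_p$ and $0<s\le1$. Let $u_1<\dots<u_p$ be the eigenvalues of $(B+W)/s$, and put
$$
x_a=\frac1{1+(u_a)_+},\qquad S_j=\sum_ax_a^j,\qquad Y=\sum_a(1-u_a)_+,\qquad Z=S_2-24Y .
$$
The statistic $Z$ is large when many eigenvalues of $B+W$ have order $s$ and few lie below $s$.

The next proof uses integration by parts, as in the derivation of loop equations. The matrix $B$ is eliminated by the Schur convexity of a spherical integral, a property used for a different purpose in [18].

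**Lemma 5.1.** *For every $B\in\mathbf Q_p$, $0<s\le1$ and $t\ge\max\{4ps^{3/2},150\}$,*
$$
\mathbb P(Z\ge2t)\le p\,e^{-t^2/2400}.
$$

*Proof.* The ordered eigenvalues have density
$$
\rho(u)\propto\prod_{a<b}(u_b-u_a)\;e^{-ps^2\|u\|^2/4}\;\mathcal I(u),\qquad
\mathcal I(u)=\int e^{\frac{ps}2\operatorname{tr}(BO\operatorname{diag}(u)O^\top)}dO,
$$
where $dO$ is Haar measure on the orthogonal group. Define a vector field $V$ by
$$
V_a=-g(x_a),\qquad g(x)=x^3-\alpha x^2-sx,\qquad\alpha=\frac{S_3-sS_1}{S_2}.
$$
The choice of $\alpha$ makes $\sum_aV_a=0$.

We work on $\Omega=\{Z>t\}$, where $S_2\ge t$ and $Y\le S_2/24$. There $0<S_3/S_2\le1$ and $0<sS_1/S_2\le s\sqrt{p/S_2}\le1$, so $|\alpha|\le1$. Consequently $|g(x)|\le3x$ on $[0,1]$, and the divided difference
$$
g[x,y]=x^2+xy+y^2-\alpha(x+y)-s
$$
has absolute value at most $6$ on $[0,1]^2$. We bound the four contributions to $\operatorname{div}(\rho V)/\rho$ on $\Omega$.

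*The spherical integral.* The function $\log\mathcal I$ is symmetric, and it is convex by Hölder's inequality. Thus $\partial_a\log\mathcal I$ is nondecreasing in $a$. The polynomial $g$ has exactly one positive root, and $x_a$ is nonincreasing in $a$. So the sequence $V_a$ is first nonpositive and then nonnegative. Since its sum is zero,
$$
V\cdot\nabla\log\mathcal I\ge0. \tag{7}
$$

*The Vandermonde factor.* Its contribution is
$$
\sum_{a<b}\frac{V_b-V_a}{u_b-u_a}=\sum_{a<b}\omega_{ab}\,x_ax_b\,g[x_a,x_b],\qquad
\omega_{ab}=\frac{(u_b)_+-(u_a)_+}{u_b-u_a}.
$$
We claim that $0\le1-\omega_{ab}\le(1-u_a)_+\,x_b$. This is immediate if $u_a\ge0$ or $u_b\le0$. In the remaining case it follows from
$$
1-\omega_{ab}=\frac{|u_a|}{u_b+|u_a|}\le\frac{1+|u_a|}{1+u_b}.
$$
Replacing every $\omega_{ab}$ by $1$ therefore changes the sum by at most $6YS_2$. Over all ordered pairs, including $a=b$, we have
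$$
\sum_{a,b}x_ax_b\,g[x_a,x_b]=S_2^2+2S_1(S_3-\alpha S_2)-sS_1^2=S_2^2+sS_1^2 .
$$
The diagonal terms total at most $6S_2$. The contribution is thus at least
$$
\tfrac12(S_2^2+sS_1^2)-3S_2-6YS_2. \tag{8}
$$

*The Gaussian factor.* Use $u_a=1/x_a-1-(-u_a)_+$ and $\sum_ag(x_a)=0$. The contribution is
$$
\begin{aligned}
\frac{ps^2}2\sum_au_ag(x_a)&\ge\frac{ps^2}2(S_2-\alpha S_1-sp-3Y)\\
&\ge-\frac{ps^2}2(S_1+sp)\ge-\tfrac12sS_1^2-\tfrac58p^2s^3 .
\end{aligned}\tag{9}
$$

*The divergence of $V$.* Let $x_a'=dx_a/du_a$, so that $|x_a'|\le x_a^2$. Since $\partial_a\alpha=g'(x_a)x_a'/S_2$, almost everywhere we have
$$
\partial_aV_a=-g'(x_a)\,x_a'\,(1-x_a^2/S_2),\qquad|\operatorname{div}V|\le6S_2. \tag{10}
$$

Adding (7)–(10) and using $S_2\ge\max\{4ps^{3/2},150\}$ gives
$$
\frac{\operatorname{div}(\rho V)}\rho\ge\tfrac14S_2^2-9S_2-\tfrac58p^2s^3\ge\tfrac18S_2^2\ge\frac t8S_2 .
$$
Moreover $|\partial_aZ|\le2x_a^3+24\cdot\mathbf 1_{\{u_a<1\}}\le50x_a$, so $|V\cdot\nabla Z|\le150S_2$.

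Let $\Phi=e^{t(Z-t)/2400}$, which is bounded because $Z\le p$. The field $(\Phi-1)_+\rho V$ is locally Lipschitz and vanishes where two eigenvalues coincide. Both it and its derivatives have Gaussian decay. Its divergence therefore integrates to zero, and the last two estimates give
$$
\frac t8\,\mathbb E[(\Phi-1)S_2\mathbf 1_\Omega]\le\frac t{16}\,\mathbb E[\Phi S_2\mathbf 1_\Omega].
$$
Hence $\mathbb E[\Phi S_2\mathbf 1_\Omega]\le2\,\mathbb E[S_2\mathbf 1_\Omega]\le2p$. On $\{Z\ge2t\}$ we have $\Phi S_2\ge2t\,e^{t^2/2400}$, and the claim follows. $\blacksquare$

The tail is strong enough to treat all nonnegative diagonal matrices at once.

**Lemma 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le m\le p\le c_0m^2/\log m$ and $s=(m/(1600p))^{2/3}$. There is $H\in\mathbf Q_p$ with $I\preceq H\preceq7I$ such that, for every diagonal $E\succeq0$, the matrix $G=E-H$ violates at least one of the conditions*
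$$
\lambda_{\lceil m/4\rceil}(G)\le s,\qquad\|G_-\|_F^2\le ms^2/1200. \tag{11}
$$

*Proof.* Put $L=7+98/s$. Let $\mathcal N$ be the set of diagonal matrices whose diagonal entries are integer multiples of $s/2$ in $[0,L]$. Then $|\mathcal N|\le(211/s^2)^p$.

Taking $c_0$ small forces $m$ and $p$ to be large. We may thus apply Lemma 5.1 with $t=m/400=4ps^{3/2}$ to each matrix
$$
B=E^\circ-4I+3sI,\qquad E^\circ\in\mathcal N .
$$
Since $p\le m^2$, we have $\log(p|\mathcal N|)=O(p\log m)=O(c_0m^2)$. For $c_0$ small enough, a union bound gives a realization of $W$ with $\|W\|\le3$ and with $Z<m/200$ for every $E^\circ\in\mathcal N$. Set $H=4I-W$.

Suppose that some $E$ satisfies (11). Let $\bar E$ be obtained by truncating its entries at $L$, and let $\Pi$ project onto the coordinates that are not truncated. Write $v_1=\Pi v$ and $v_2=v-v_1$. Then
$$
\begin{aligned}
v^\top(\bar E-H)v&\ge v_1^\top Gv_1+(L-7)\|v_2\|^2-14\|v_1\|\|v_2\|\\
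&\ge v_1^\top Gv_1-\tfrac s2\|v_1\|^2 .
\end{aligned}
$$
Rounding $\bar E$ down to $E^\circ\in\mathcal N$, we obtain
$$
\Pi G\Pi-sI\preceq E^\circ-H\preceq G .
$$

For this $E^\circ$, the $u_a$ are the eigenvalues of $(E^\circ-H+3sI)/s$. By the upper inequality, at least $m/4$ of them are at most $4$. Hence $S_2\ge m/100$. The lower inequality, the bound $(z-1)_+\le z_+^2/4$, and (1) give
$$
Y\le\sum_a\Big(-\frac{\lambda_a(\Pi G\Pi)}s-1\Big)_+\le\frac{\|G_-\|_F^2}{4s^2}\le\frac m{4800}.
$$
Thus $Z\ge m/200$, a contradiction. $\blacksquare$

### B. Construction of the covariance matrix

The next lemma shows that any good factor model produces a cluster of eigenvalues.

**Lemma 5.3.** *Let $I\preceq K\preceq2I$ and $\delta_{n-m}(K^{-1})<\delta\le m/16$. There is a diagonal $D\succ0$ such that $M=D^{-1}-K$ satisfies*
$$
\|M_-\|_F^2\le8\delta,\qquad\lambda_{\lfloor m/2\rfloor+1}(M)\le8\sqrt{\delta/m}.
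$$

*Proof.* Choose a model with $\operatorname{rank}R\le n-m$ and $d(R+D)<\delta$. By continuity we may assume $D\succ0$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K^{1/2}DK^{1/2}$. Weyl's inequalities give $\mu_a\le\nu_a$ for all $a$, and $\mu_a\ge\nu_{a+n-m}$ for $a\le m$.

By Sylvester's law of inertia, $\lambda_a(D^{-1}-K/\mu_a)=0$. Therefore $\lambda_a(M)$ lies between $0$ and $2(1/\mu_a-1)$. We also use the elementary bounds
$$
\varphi(\nu)\ge\tfrac12(1-1/\nu)^2\quad(\nu\ge1),\qquad\varphi(\nu)\ge\tfrac12(1-\nu)^2\quad(\nu\le1).
$$

If $\lambda_a(M)<0$, then $\nu_a\ge\mu_a>1$ and $\lambda_a(M)^2\le8\varphi(\nu_a)$. Summing over $a$ proves the first claim.

Let $j=\lfloor m/2\rfloor+1$. The second claim is clear if $\mu_j\ge1$. Otherwise at least $m/2$ of the $\nu_a$ are at most $\mu_j$, so $1-\mu_j\le2\sqrt{\delta/m}\le1/2$. Hence $\lambda_j(M)\le4(1-\mu_j)\le8\sqrt{\delta/m}$. $\blacksquare$

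Lemma 5.2 applies in dimension $n$ only when $m$ is large enough. For smaller $m$ we replicate the coordinates of a smaller example.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for $\kappa>1$ and $2\le m\le n$, some $\hat\Sigma\succ0$ with condition number at most $\kappa$ satisfies*
$$
\delta_{n-m}(\hat\Sigma)\ge c\,\min\{\kappa-1,1\}^2\;\frac{m^{7/3}}{n^{4/3}}\;\min\Big\{1,\frac{m^2}{n\log m}\Big\}^{2/3}.
$$

*Proof.* Choose an absolute constant $m_0$ such that $c_0m^2/\log m\ge m$ for all $m\ge m_0$.

*Bounded $m$.* Suppose $2\le m<m_0$, and take $K=I+\theta\mathbf 1\mathbf 1^\top/n$. For a diagonal $D\succ0$, let $z$ be the least diagonal entry of $D^{-1}-I$. The matrix $M=D^{-1}-K$ has $\lambda_1(M)\le z-\theta/n$, while interlacing gives $\lambda_2(M)\ge z$.

If $\delta_{n-2}<\delta:=\theta^2/(81n^2)$, Lemma 5.3 with $m=2$ would give $\lambda_2(M)-\lambda_1(M)\le6\sqrt{2\delta}<\theta/n$. This is impossible. Hence $\delta_{n-m}\ge\delta_{n-2}\ge\theta^2/(81n^2)$, which proves the claim for bounded $m$.

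*The example for $m\ge m_0$.* Put
$$
p=\min\{n,\lfloor c_0m^2/\log m\rfloor\},\qquad b=\lceil n/p\rceil,
$$
and take $H$ and $s$ from Lemma 5.2. Split the $n$ coordinates into $p$ nonempty groups of size at most $b$. Define $U\in\mathbb R^{n\times p}$ by $U_{ij}=b^{-1/2}$ if $i$ is in group $j$, and $U_{ij}=0$ otherwise. Set
$$
K=I+\theta UHU^\top,\qquad\eta=\frac s{224\,b}.
$$
Since $\|U\|\le1$, we have $I\preceq K\preceq\min\{\kappa,2\}I$.

Suppose that $\delta_{n-m}(K^{-1})<m\theta^2\eta^2$. Apply Lemma 5.3 and divide the resulting matrix by $\theta$. We obtain a diagonal $F$ such that $M=F-UHU^\top$ satisfies
$$
\|M_-\|_F^2\le8m\eta^2,\qquad\lambda_{\lfloor m/2\rfloor+1}(M)\le8\eta. \tag{12}
$$
We will derive both conditions in (11).

*Few entries of $F$ are small.* Let $S=\{i:F_{ii}<1/(2b)\}$, and let $k_j$ be the number of elements of $S$ in group $j$. If $k_j\ge1$, the normalized indicator $w_j$ of these elements satisfies
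$$
w_j^\top Mw_j\le\frac1{2b}-\frac{k_j}bH_{jj}\le-\frac{k_j}{2b}.
$$
The $w_j$ are orthonormal, so
$$
|S|\le\sum_jk_j^2\le4b^2\|M_-\|_F^2\le32mb^2\eta^2\le m/4 .
$$

*The negative part.* Let $\bar F$ be diagonal with $\bar F_{ii}=\max\{F_{ii},1/(2b)\}$, and define
$$
E=(U^\top\bar F^{-1}U)^{-1},\qquad T=\bar F^{-1}UE,\qquad G=E-H .
$$
Then $E\succ0$ is diagonal, $U^\top T=I$, and $T^\top\bar FT=E$. It follows that $G\succeq T^\top MT$. The columns of $T$ have disjoint supports, and each has nonnegative entries summing to $\sqrt b$. Thus $\|T\|^2\le b$. By (1) and (12),
$$
\|G_-\|_F^2\le8mb^2\eta^2\le ms^2/1200 .
$$

*The cluster.* By (12) and $|S|\le m/4$, there is a subspace of dimension at least $m/4$ whose vectors $w$ vanish on $S$ and satisfy $w^\top Mw\le8\eta\|w\|^2$. For such $w$ put $v=U^\top w$. Then
$$
w^\top\bar Fw-v^\top Hv\le8\eta\|w\|^2\le16b\eta\;w^\top\bar Fw .
$$
Since $16b\eta\le1/2$, we get $w^\top\bar Fw\le(1+32b\eta)\,v^\top Hv$. In particular, $w\mapsto v$ is injective on this subspace. The Cauchy–Schwarz inequality within each group gives $v^\top Ev\le w^\top\bar Fw$. Therefore
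$$
v^\top Gv\le32b\eta\,v^\top Hv\le224\,b\eta\,\|v\|^2=s\|v\|^2,
$$
and $\lambda_{\lceil m/4\rceil}(G)\le s$.

Both conditions in (11) hold, contrary to Lemma 5.2. Using $b\le2n/p$, we conclude that
$$
\delta_{n-m}(K^{-1})\ge m\theta^2\eta^2\ge c'\theta^2\,\frac{m^{7/3}}{n^{4/3}}\Big(\frac pn\Big)^{2/3}
$$
for an absolute constant $c'>0$. The choice of $p$ gives the stated bound. $\blacksquare$

We can now collect Theorems 3.1, 4.1 and 5.1. Let $m_L$ be the least integer with $m_L(m_L+1)/2\ge n$. Then $m_L\sim\sqrt{2n}$, and $n-m_L$ is the Ledermann bound rounded down.

**Corollary 5.1.** *Fix $\kappa>1$ and let $n\ge2$. All constants below depend only on $\kappa$.*

1. *If $\sqrt{n\log n}\le m\le n$, then*
$$
\delta_{opt}(n,m)=\Theta\Big(\frac{m^{7/3}}{n^{4/3}}\Big),\qquad\frac{\delta_{tr}(n,m)}{\delta_{opt}(n,m)}=\Theta\big((n/m)^{4/3}\big).
$$
2. *At the Ledermann bound,*
$$
\frac{c_\kappa}{n^{1/6}(\log n)^{2/3}}\le\delta_{opt}(n,m_L)\le\frac{C_\kappa}{n^{1/6}},\qquad\delta_{tr}(n,m_L)=\Theta(\sqrt n).
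$$

To read this in terms of data, take $\delta=n^2/(2N)$, which is the scale of the sampling error for $N\gg n$ Gaussian observations. Trace minimization then guarantees the Ledermann bound on all of $\mathcal C_n$ only up to $N$ of order $n^{3/2}$. The construction of Section IV guarantees it up to $N$ of order $n^{13/6}$, and no method can improve this exponent.

## VI. Conclusion

For matrices of bounded condition number and $m\ge\sqrt{n\log n}$, we have found the order of the worst-case Kullback–Leibler tolerance needed to reach $n-m$ factors. A local search attains this order, whereas trace minimization needs a tolerance larger by a factor of order $(n/m)^{4/3}$.

For $m_L\le m<\sqrt{n\log n}$, our bounds on $\delta_{opt}$ differ by a factor $O((\log n)^{2/3})$. For $m\ll\sqrt n$ the gap is larger, and the correct order remains open. The results concern the worst case over $\mathcal C_n$, and the numerical constants have not been optimized. As in Problem (2), zero idiosyncratic variances are allowed, and the construction of Section IV may produce them.
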